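# ON FALSE MINIMA IN THE FITTING OF LINEAR DIFFERENTIAL EQUATIONS BY GENERALISED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalised smoothing splines replace a deterministic differential equation by a stochastically forced one. We determine how much forcing is needed to remove false stationary points from the problem of estimating the equation. The equation is scalar, linear and of order $p$, with unknown constant coefficients, and the criterion is the minimised penalised sum of squares. Suppose that an exact solution is observed on $[0,T]$, that its characteristic roots lie in the closed left half plane, and that the true and trial roots have modulus at most $R$. For $L$-splines we prove that every stationary point is a global minimum once the forcing parameter exceeds $C_pR^{2p}(1+RT)^{-3/4}$. The exponent $3/4$ is sharp for every $p\ge3$. For a decaying solution observed on the half line, any positive forcing suffices and no bound on the roots is needed. We deduce an asymptotic uniqueness theorem for the likelihood equations, for dense noisy samples of a signal close to a solution of exact order $p$ and fixed forcing above the threshold.

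## 1. Introduction

Let a signal be sampled with error at the points $t_i=(i-1)\delta$, $\delta=T/(n-1)$, giving values $y_1,\dots,y_n$. Suppose that it is believed to satisfy $a(D)f=0$, at least approximately, where $D=d/dt$ and $a$ is an unknown real monic polynomial of degree $p$. This is the situation when one output of a linear compartmental system is measured. A natural estimate of $a$ minimises

$$J_n(a)=\min_f\Big\{\delta\sum_{i=1}^n(y_i-f(t_i))^2+\frac1\lambda\int_0^T(a(D)f)^2\,dt\Big\}.\tag{1.1}$$

The inner minimiser is an $L$-spline. In the manner of Wahba [16] and of Wecker and Ansley [17], it is a conditional expectation in a model in which the equation is forced by white noise, and $\lambda$ measures the strength of the forcing. The limit $\lambda=0$ is least squares fitting by a sum of exponentials, which can have false local minima even for exact data.

Osborne and Prvan [11] developed algorithms for a more general class of splines of this kind, with the equation taken as known. Their stated motive was to get away from deterministic compartmental models, and for this purpose the equation has to be estimated. Criteria of this type have since been used to do so by Heckman and Ramsay [9] and by Brunel and Clairon [3]. The profiling method of Ramsay, Hooker, Campbell and Cao [13] is closely related. The asymptotic theory in [3] and [12] concerns the global optimiser, and leaves open the question of finding it. It has repeatedly been observed in computations that relaxing the equation removes local minima ([13], [10], [2]). We know of no theorem which says how much relaxation is required.

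The nearest results come from system identification. Åström and Söderström [1] proved uniqueness for the limiting ARMA likelihood. Söderström and Stoica [14] treated the limiting output error criterion for stable models with white input, a discrete analogue of our case $\lambda=0$, $T=\infty$. Hardt, Ma and Recht [8] proved convergence of gradient descent under a condition of positive real type. An argument of this last kind applies to (1.1), and is given in (4.2) below. It requires $\lambda$ to be of order $R^{2p}$, where $R$ bounds the characteristic roots. At that level the spline follows the data at all the frequencies of interest, whether or not the equation is right.

Our main result, Theorem 4.1, is that far less is enough. For a continuously observed exact signal with roots in the closed left half plane, the amount of forcing which excludes false stationary points with roots bounded by $R$ is at most

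$$C_p\,R^{2p}(1+RT)^{-3/4}.$$

Theorem 5.1 shows that, for $p\ge3$ and large $RT$, false local minima occur when $C_p$ is replaced by a smaller constant.

Section 2 sets up the problem. Section 3 treats decaying signals on the half line, for generalised splines whose forcing has no transmission zero on the imaginary axis. Here we use an argument from the theory of interpolation with a degree constraint, due to Byrnes, Georgiou and Lindquist [5]. Section 4 proves the main theorem, and Section 5 gives the sharpness result and the application to sampled noisy data.

## 2. The stochastic model

The model of [11] is $d\mathbf x/dt=M\mathbf x+\mathbf bu$, where $u$ is white noise and the signal is $f=\mathbf h^T\mathbf x$. We take $M$ constant and $(M,\mathbf h)$ in observer canonical form. The model is then

$$a(D)f=\rho(D)u,\tag{2.1}$$

where $a$ is the characteristic polynomial of $M$, and $\rho$ is a real polynomial of degree less than $p$ whose coefficients are the entries of $\mathbf b$. We regard $\rho$ as fixed, and assume that it has no zero on the imaginary axis. The choice $\rho=1$ gives the $L$-splines, which have the greatest smoothness.

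Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,T)$, where $0<T\le\infty$. For a record $y\in L^2(0,T)$ and $\lambda>0$, the continuous form of (1.1) is

$$J(a)=\min\{\|y-f\|^2+\lambda^{-1}\|u\|^2\},\tag{2.2}$$

taken over $f,u\in L^2(0,T)$ which satisfy (2.1) as distributions. The variables of $J$ are the $p$ free coefficients of $a$.

For a real rational function $q$, put $q^*(z)=q(-z)$. On the imaginary axis $q^*$ is the complex conjugate of $q$. There is a unique monic polynomial $c$, with all its zeros in $\operatorname{Re}z>0$, such that

$$cc^*=aa^*+\lambda\rho\rho^*.\tag{2.3}$$

It depends smoothly on $a$, because $c$ and $c^*$ are coprime.

The admissible pairs $(f,u/\sqrt\lambda)$ in (2.2) form the orthogonal complement of the pairs

$$(a^*(D)g,\,-\sqrt\lambda\,\rho^*(D)g),\qquad g\in H^p_0(0,T).$$

By Plancherel's theorem such a pair has norm $\|c^*(D)g\|$, which is equivalent to the Sobolev norm of $g$. Projecting $(y,0)$ onto these pairs gives

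$$J(a)=\max_{g\in H_0^p}\{2\langle y,a^*(D)g\rangle-\|a^*(D)g\|^2-\lambda\|\rho^*(D)g\|^2\}.\tag{2.4}$$

The maximiser $g$ and the spline $f$ satisfy

$$(cc^*)(D)g=a(D)y,\qquad f=y-a^*(D)g,\qquad a(D)f=\lambda(\rho\rho^*)(D)g.\tag{2.5}$$

The three conditions $J(a)=0$, $g=0$ and $a(D)y=0$ are therefore equivalent. By (2.4), $J$ is smooth, and its derivative in the direction of a polynomial $q$ of degree less than $p$ is $2\langle f,q^*(D)g\rangle$. When $T$ is finite and $y$ is smooth on $[0,T]$, it follows that $a$ is stationary exactly when

$$\langle g,D^kf\rangle=0,\qquad k=0,1,\dots,p-1.\tag{2.6}$$

From now on, except in Theorem 5.2, the record is exact. That is,

$$\alpha(D)y=0,\tag{2.7}$$

where $\alpha$ is real and monic of degree $p$, with its zeros in $\operatorname{Re}z\le0$. When $T=\infty$ we require them to lie in $\operatorname{Re}z<0$. The global minimum of $J$ is then zero, and we call a stationary point *false* if $J>0$ there.

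Write $\mathcal N(q)$ for the solution space of $q(D)\varphi=0$. Since $c$ and $\alpha$ are coprime, $c(D)$ is invertible on $\mathcal N(\alpha)$, and we can define

$$s=a/c,\qquad r=s(D)y\in\mathcal N(\alpha).$$

The expression maximised in (2.4) equals $2\langle r,c^*(D)g\rangle-\|c^*(D)g\|^2$. Hence

$$J(a)=\operatorname{dist}(r,\mathcal N(c))^2\quad(T<\infty),\qquad J(a)=\|r\|^2\quad(T=\infty).\tag{2.8}$$

## 3. Global properties on the half line

**THEOREM 3.1.** *Let $T=\infty$ and $\lambda>0$, let $\rho$ have no imaginary zero, and let $y$ satisfy (2.7) with the zeros of $\alpha$ in $\operatorname{Re}z<0$. Then $J$ has no false stationary point in $\mathbb R^p$.*

*Suppose also that $y$ satisfies no equation of lower order. Then the continuous Gauss–Newton path $a(\xi)$ for the residual $r$ exists for all $\xi\ge0$, from every starting point. It converges to $\alpha$, and $J(a(\xi))=e^{-2\xi}J(a(0))$.*

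*Proof.* The restriction of $s(D)$ to $\mathcal N(\alpha)$ is determined by the class of $s$ modulo $\alpha$, which lies in a space of dimension $p$. We first show that the map from $a$ to this class has a nonsingular derivative. The argument is adapted from [5].

Let a dot denote the variation caused by a variation $\dot a$, and suppose that $\alpha$ divides $\dot ac-a\dot c$. By (2.3) and the maximum principle, $|s|<1$ at every finite point of the closed left half plane. So $\beta=a+c$ has no zero there. Put

$$\varphi=\frac{c-a}{\beta},\qquad Q=\beta\beta^*.$$

On the imaginary axis $\operatorname{Re}\varphi=\lambda|\rho|^2/Q$. The variation $\dot\varphi=2(a\dot c-\dot ac)/\beta^2$ is divisible by $\alpha$, and $\dot Q$ is even and of degree at most $2p-2$. Thus $\dot\varphi\dot Q/(\alpha\alpha^*)$ is analytic in the closed left half plane and is $O(z^{-3})$ at infinity. Its integral along the axis vanishes, and taking real parts gives

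$$\int_{-\infty}^{\infty}\frac{\lambda|\rho|^2\dot Q^2}{Q^2|\alpha|^2}(i\omega)\,d\omega=0.$$

Hence $\dot Q=0$. As $\beta$ and $\beta^*$ are coprime, $\dot\beta=0$. Also $\dot\varphi+\dot\varphi^*=0$, and this forces $\dot\varphi=0$, since the two terms vanish at infinity and have no pole in common. Therefore $\dot a=0$, as required.

It follows that there is a smooth vector field on $\mathbb R^p$ along which $\dot s\equiv-s\pmod\alpha$. Along it $\dot r=-r$ and $\dot J=-2J$, which proves the first assertion. If $y$ satisfies no equation of lower order, then $r$ determines the class of $s$, and this vector field is the Gauss–Newton direction.

It remains to show that each path is bounded for $\xi\ge0$. It then exists for all such $\xi$, and every limit point has $J=0$ and so equals $\alpha$.

On $L^2(0,\infty)$ the operator $s(D)$ acts by multiplying the Fourier transform by $s(i\omega)$ and restricting to $t>0$. Since $|s(i\omega)|<1$, its norm on the finite dimensional space $\mathcal N(\alpha)$ is less than one. Along the path this norm is multiplied by $e^{-\xi}$.

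Suppose that the path contains a sequence $a_k\to\infty$. Divide $(a_k,c_k)$ by its norm and pass to a convergent subsequence. The limit $(a_\infty,c_\infty)$ is nonzero, has degrees less than $p$, and satisfies $a_\infty a_\infty^*=c_\infty c_\infty^*$. Moreover $c_\infty$ has no zero in the open left half plane. So $s_k$ converges there to a Blaschke product $s_\infty$ of degree less than $p$. The operator $s_\infty(D)$ is isometric on a subspace of $L^2(0,\infty)$ of codimension less than $p$. It therefore has norm one on $\mathcal N(\alpha)$, which is a contradiction. ∎

## 4. Finite records

When $T$ is finite, the projection onto $\mathcal N(c)$ in (2.8) can create false stationary points. Let $\mathcal K_R$ be the set of real monic polynomials of degree $p$ whose zeros have modulus at most $R$. Its members need not be stable.

**THEOREM 4.1.** *There is a constant $C_p$, depending only on $p$, with the following property. Let $\rho=1$ and $T<\infty$. Let $y$ satisfy (2.7), where $\alpha\in\mathcal K_R$ has its zeros in $\operatorname{Re}z\le0$. If*

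$$\lambda>C_p\,R^{2p}(1+RT)^{-3/4},\tag{4.1}$$

*then every stationary point $a\in\mathcal K_R$ of $J$ satisfies $a(D)y=0$.*

REMARK 4.1. No condition is placed on the amplitudes of the components of $y$, or on the separation of the roots. The eigenvalues of a compartmental matrix lie in $\operatorname{Re}z\le0$. By Gershgorin's theorem, their moduli are at most twice the largest total outflow rate.

The proof occupies the rest of this section. Rescaling time replaces $(\lambda,T,R)$ by $(\lambda R^{-2p},RT,1)$, so we take $R=1$. The constants implied by $\lesssim$ and $\asymp$ depend only on $p$.

Let $a\in\mathcal K_1$ be a false stationary point, and scale $y$ so that $\|g\|=1$. We must show that $\lambda^4(1+T)^3\lesssim1$. By (2.5), $g$ and $f$ lie in $\mathcal N(\alpha cc^*)$, and we regard them as exponential polynomials on the whole line. We write $\hat g$ for the Fourier transform of the restriction of $g$ to $[0,T]$.

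We have $a(D)f=\lambda g$ and $\alpha(D)f=-(\alpha a^*)(D)g$. So (2.6) gives

$$0=\langle g,(a-\alpha)(D)f\rangle=\lambda+\frac1{2\pi}\int\operatorname{Re}(\alpha a^*)(i\omega)\,|\hat g(\omega)|^2\,d\omega.\tag{4.2}$$

The polynomial in the integrand has leading term $\omega^{2p}$ and bounded coefficients, so it is bounded below. Hence $\lambda\lesssim1$, and the zeros and coefficients of $c$ are bounded. Put

$$\tau=\frac1{\lambda T}.$$

It now suffices to prove that

$$\lambda\lesssim\tau^3.\tag{4.3}$$

We may assume that $\tau$ is smaller than a suitable constant depending on $p$, since otherwise (4.3) already holds. In particular $T\ge1$.

The first step is to express stationarity as an identity between rational functions. Define, for large $z$,

$$G(z)=\sum_{k\ge0}\frac{\langle g,D^kg\rangle}{z^{k+1}},\qquad \Phi(z)=\sum_{k\ge0}\frac{\langle g,D^kf\rangle}{z^{k+1}}.$$

Both become polynomials when multiplied by $\alpha cc^*$. By (2.6), $\Phi=O(z^{-p-1})$, so $a\Phi$ has no polynomial part. Thus $a(D)f=\lambda g$ gives $a\Phi=\lambda G$. The polynomial $W=\alpha cc^*\Phi/\lambda$ therefore satisfies

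$$aW=\alpha cc^*G.\tag{4.4}$$

Integration by parts shows that $\langle g,D^kg\rangle=0$ for odd $k\le2p-1$. Hence

$$G=z^{-1}+O(z^{-3}),\qquad G+G^*=O(z^{-2p-2}).\tag{4.5}$$

Now write

$$U=\frac Wc=\frac{\alpha c^*G}{a}=w+v,\tag{4.6}$$

where $w$ is a polynomial and $v$ vanishes at infinity. Then $w$ has degree $p-1$ and leading coefficient $\pm1$, and the poles of $U$ are zeros of $c$. As $c$ has bounded coefficients,

$$E:=\lambda\int_{-\infty}^{\infty}\Big|\frac{w}{c}(i\omega)\Big|^2d\omega\gtrsim\lambda.\tag{4.7}$$

The next lemma is a quantitative form of the argument behind the boundary Schwarz lemmas of Burns and Krantz [4] and Chelst [6].

**LEMMA 4.2.** *We have $E\le4\pi\sum\operatorname{Res}(Uw^*)$, where the sum is over the zeros of $c$.*

*Proof.* Put $F=\alpha^*a^2/(\alpha c^{*2})$. Any imaginary zeros of $\alpha$ cancel in $\alpha^*/\alpha$, so $F$ is analytic in the closed right half plane. On the axis $|F|=1-\lambda/|c|^2$. By (4.6), (2.3) and (4.5),

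$$UF+U^*=\frac{\alpha^*\{aa^*(G+G^*)+\lambda G^*\}}{a^*c^*}=O(z^{-p-1}).$$

Consequently

$$Y:=wF+w^*=-(vF+v^*)+O(z^{-p-1})=O(z^{-1}).\tag{4.8}$$

On the axis $|wF|=|Y-\bar w|$, and so

$$2\operatorname{Re}(wY)=|Y|^2+|w|^2(1-|F|^2)\ge\lambda|w/c|^2.\tag{4.9}$$

The middle expression is $O(\omega^{-2})$, so the polynomial part of $wY$ is purely imaginary on the axis. The poles of $wY$ lie in the open left half plane. Writing $[q]$ for the coefficient of $z^{-1}$ in the expansion of $q$ at infinity, we obtain

$$\int\operatorname{Re}(wY)(i\omega)\,d\omega=\pi[wY].$$

Now use (4.8), together with $wF=Y-w^*$, $[vY]=0$ and $[q^*]=-[q]$. This gives

$$[wY]=-[v(Y-w^*)]-[wv^*]=2[vw^*]=2[Uw^*].$$

The last bracket is the sum of the residues, and integration of (4.9) completes the proof. ∎

The second step is to show that $G$ is close to a function with positive real part. For $\operatorname{Re}z>0$ let

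$$Z(z)=\int_0^Tg(t)\int_t^Te^{-z(t'-t)}g(t')\,dt'\,dt=\frac1{2\pi}\int\frac{|\hat g(\omega)|^2}{z-i\omega}\,d\omega,\qquad\Delta=G-Z.$$

**LEMMA 4.3.** *The function $Z$ maps the right half plane into itself. If $|z|\lesssim1$ and $x=\operatorname{Re}z>0$, then*

$$\operatorname{Re}Z(z)\gtrsim x.\tag{4.10}$$

*If in addition $xT$ exceeds a suitable constant depending on $p$, then*

$$|\Delta(z)|\lesssim\frac1T\Big(\frac1x+\frac1{|c(z)|}\Big)\Big(\frac1x+\frac1{|c^*(z)|}\Big).\tag{4.11}$$

*Proof.* A solution $\varphi$ of a monic equation with bounded order and bounded coefficients satisfies $\|\varphi'\|\lesssim\|\varphi\|$. This holds on a unit interval by compactness, and hence on $[0,T]$. Jensen's inequality gives $\operatorname{Re}Z(z)\ge x/(|z|^2+\|g'\|^2)$, which proves the first two assertions.

For (4.11) we use an inequality of Turán's type [15]. Let $\varphi\in\mathcal N(\alpha c^*)$. Its $2p$ exponents have nonpositive real part. So for each $\ell>0$ it satisfies a recurrence

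$$\varphi(t)=\sum_{k=1}^{2p}\beta_k\,\varphi(t-k\ell),\qquad\sum_k|\beta_k|\le4^p.$$

For $T/2\le t\le T$, square this and average over $0<\ell<t/(2p)$. For $t>T$, iterate it with $\ell=T/(4p)$. The result is

$$|\varphi(t)|\lesssim T^{-1/2}\|\varphi\|\,e^{Ct/T},\qquad t\ge T/2,\tag{4.12}$$

where $C$ depends only on $p$.

Write $g=g_0+g_1$, with $g_0\in\mathcal N(\alpha c^*)$ and $g_1\in\mathcal N(c)$. At $T$, the derivatives of $g_1$ of order less than $p$ are the negatives of those of $g_0$. By (4.12) they are $O(T^{-1/2}\|g_0\|)$. So there is a polynomial $b$ of degree less than $p$, with coefficients of this size, such that

$$\int_T^\infty e^{-z(t-T)}g_1\,dt=\frac bc,\qquad\int_{-\infty}^Te^{-z(T-t)}g_1\,dt=-\frac{b^*}{c^*},$$

wherever the integrals converge. Since $|c(i\omega)|^2\gtrsim\lambda(1+|\omega|)^{2p}$, Plancherel's theorem gives

$$\int_{-\infty}^Tg_1^2\,dt\lesssim\tau\|g_0\|^2.$$

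As $\tau$ is small and $\|g\|=1$, it follows that $\|g_0\|\le2$.

For large $\operatorname{Re}z$, $G$ is given by the double integral defining $Z$, with the inner upper limit replaced by $\infty$. By analytic continuation $\Delta=\Delta_1\Delta_2$, where

$$\Delta_1=\int_T^\infty e^{-z(t-T)}g_0\,dt+\frac bc,$$

$$\Delta_2=\int_0^Te^{-z(T-t)}g_0\,dt-\frac{b^*}{c^*}-\int_{-\infty}^0e^{-z(T-t)}g_1\,dt.$$

If $xT\ge2C$, then by (4.12) the integrals over $t\ge T/2$ are $O(T^{-1/2}x^{-1})$. By the Cauchy–Schwarz inequality those over $t\le T/2$ are $O(e^{-xT/2}x^{-1/2})$, which is also $O(T^{-1/2}x^{-1})$. This proves (4.11). ∎

The last step is to estimate the residues in Lemma 4.2. The zeros may cluster at several scales, so we group them using the hyperbolic metric $|dz|/\operatorname{Re}z$.

Consider the zeros of $ac$ in the open right half plane. There are a radius $L$, with $1\le L\lesssim1$, and centres $z_j$ more than $8L$ apart, such that the closed hyperbolic discs of radius $L$ about the $z_j$ cover these zeros. To see this, start with $L=1$ and every distinct zero as a centre. Whenever two centres are within $8L$, discard one and replace $L$ by $9L$. This happens fewer than $2p$ times.

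Retain only the discs which contain a zero of $c$. For each of them we use the following notation.

- $\kappa_j=\operatorname{Re}z_j$.
- $\Gamma_j$ and $\Gamma_j'$ are the hyperbolic circles about $z_j$ with radii $2L$ and $3L$. They are Euclidean circles of radius $\asymp\kappa_j$, and $\operatorname{Re}z\asymp\kappa_j$ on and inside them.
- $B_j$ is a Euclidean disc which contains $\Gamma_j'$, with centre $i\operatorname{Im}z_j$ and radius $\asymp\kappa_j$.
- $|q|_j=\max_{B_j}|q|$, for a real polynomial $q$ of degree at most $p$.

By symmetry $|q^*|_j=|q|_j$. By equivalence of norms, $|q|_j$ is comparable with the maximum of $|q|$ on $\Gamma_j'$. It is also comparable with both the maximum and the root mean square of $|q|$ on the vertical diameter of $B_j$.

Every zero of $a$, $c$, $c^*$ or $\alpha$ is at Euclidean distance $\gtrsim\kappa_j$ from $\Gamma_j\cup\Gamma_j'$. Indeed, it either has nonpositive real part or is at hyperbolic distance at least one from these circles. Comparing linear factors gives

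$$|q(z)|\asymp|q|_j\quad\text{on }\Gamma_j\cup\Gamma_j',\qquad q=a,\ c,\ c^*,\ \alpha.\tag{4.13}$$

Put $m_j=|c|_j$. Since $B_j$ contains a zero of $c$, we have $m_j\lesssim\kappa_j\lesssim1$. At that zero $|aa^*|=\lambda$, so $|a|_j\ge\sqrt\lambda$. On the vertical diameter $|c|^2=|a|^2+\lambda$. Therefore

$$\sqrt\lambda\lesssim m_j\asymp|a|_j\lesssim\kappa_j,\qquad\mu_j:=\lambda/m_j^2\lesssim1.\tag{4.14}$$

In particular $\kappa_jT\gtrsim1/\tau$ is large, and (4.11) applies on and inside $\Gamma_j'$. There $|c|,|c^*|\lesssim\operatorname{Re}z$, so

$$|\Delta|\lesssim\frac1{T|cc^*|}\ \text{ on and inside }\Gamma_j',\qquad|\Delta|\lesssim\tau\mu_j\ \text{ on }\Gamma_j\cup\Gamma_j'.\tag{4.15}$$

We distinguish two kinds of disc.

(i) *The disc contains a zero $\theta$ of $a$.* Here $(cc^*)(\theta)=\lambda$ and $\alpha(\theta)\ne0$, so $G(\theta)=0$ by (4.4). Then (4.15) gives $|Z(\theta)|\lesssim\tau$, and (4.10) gives $\kappa_j\lesssim\tau$. By the Schwarz–Pick lemma, $|Z|\lesssim\tau$ on $\Gamma_j\cup\Gamma_j'$. By (4.6) and (4.13)–(4.15), $|U|\lesssim\tau$ there as well. Put $U_j=U$.

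(ii) *The disc contains no zero of $a$.* Put $U_j=\alpha c^*\Delta/a$. Then $U-U_j=\alpha c^*Z/a$ is analytic on and inside $\Gamma_j$. On $\Gamma_j\cup\Gamma_j'$ we have $|U_j|\lesssim\tau\mu_j|\alpha|_j$.

In both cases $U_j$ has the same principal parts as $U$ inside $\Gamma_j$, and $|U_j|\lesssim\tau$ on $\Gamma_j$. Outside all the $\Gamma_j$,

$$v(z)=\sum_j\frac1{2\pi i}\oint_{\Gamma_j}\frac{U_j(\zeta)}{z-\zeta}\,d\zeta.$$

Each circle $\Gamma_l'$ is at distance $\gtrsim\kappa_j$ from $\Gamma_j$. Hence

$$|v|\lesssim\tau\quad\text{on every }\Gamma_l'.\tag{4.16}$$

Let $I_j=|\oint_{\Gamma_j}U_jw^*\,dz|$. Lemma 4.2 gives $E\lesssim\sum_jI_j$, and there are at most $p$ terms in the sum.

In case (i), $w=U-v$ and (4.16) give $|w|_j\lesssim\tau$. So

$$I_j\lesssim\kappa_j\tau|w|_j\lesssim\tau^3.$$

In case (ii) we have the three estimates

$$I_j\lesssim\tau\kappa_j\mu_j|\alpha|_j|w|_j,\qquad E\gtrsim\kappa_j\mu_j|w|_j^2,\qquad\kappa_j|\alpha|_j\lesssim|w|_j+\tau.\tag{4.17}$$

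The first follows from the bound on $U_j$. The second is obtained by restricting the integral in (4.7) to the vertical diameter of $B_j$. For the third, (4.10), (4.13) and (4.14) show that on $\Gamma_j'$

$$\kappa_j|\alpha|_j\lesssim|\alpha c^*Z/a|=|w+v-U_j|\lesssim|w|_j+\tau.$$

Now let $K\ge1$. If $|w|_j\ge K\tau$, the first two estimates in (4.17) and $|\alpha|_j\lesssim1$ give $I_j\lesssim E/K$. If $|w|_j<K\tau$, the first and third give $I_j\lesssim K^2\tau^3$. Altogether,

$$E\lesssim E/K+K^2\tau^3.$$

Taking $K$ to be a large constant gives $E\lesssim\tau^3$. With (4.7) this proves (4.3), and hence Theorem 4.1. ∎

## 5. Implications

We first show that the order of magnitude in (4.1) is correct. The example is suggested by case (i) above. A slightly unstable trial root is held in place by the end of the record.

**THEOREM 5.1.** *Let $\rho=1$ and $p\ge3$. There is a constant $C_p'>0$ with the following property. Whenever $RT$ is sufficiently large and $\lambda=C_p'R^{2p}(RT)^{-3/4}$, there is a signal $y$ as in Theorem 4.1 for which $J$ has a false local minimum in the interior of $\mathcal K_R$.*

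*Proof.* By scaling we may take $R=3$. Let $T\to\infty$ with $\lambda=(KT)^{-3/4}$, so that $\tau=1/(\lambda T)=K\lambda^{1/3}$. Put

$$d=(z+2)^{p-3},\qquad\alpha=(z^2+1)(z+1)d,\qquad y_0=\sin(t-T)+Ae^{-t},\qquad A=A_0\tau^{-1/2}.$$

The constants $A_0$ and $K$ are chosen below. Consider the trial polynomials

$$a=(z-x)P,\qquad P=qd,\qquad q=z^2+q_1z+q_0,\qquad x=\lambda^{1/3}X.$$

Here $q$ ranges over a small closed neighbourhood of $q^\circ=z^2+\frac{24}{25}z+\frac7{25}$, and $X$ over a compact interval of positive numbers. All estimates are uniform on this set. Let

$$r=s(D)y_0=\operatorname{Im}\{s(i)e^{i(t-T)}\}+As(-1)e^{-t},\qquad J_0=\operatorname{dist}(r,\mathcal N(c)+\mathcal N(d))^2.$$

When $p=3$, (2.8) shows that $J_0$ is the criterion for $y_0$.

We have $cc^*=(x^2-z^2)PP^*+\lambda$, and the polynomials $z^2$, $P$, $P^*$ are pairwise coprime. Hence $c=(z-\kappa)c_1$, where $c_1=\pm P^*+O(\lambda)$ and $\kappa^2-x^2=\lambda/(PP^*)(\kappa)$. Put $B=\pm P/P^*$, with the same sign. Then

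$$s(i)=B(i)+O(\lambda^{2/3}),\qquad s(-1)=B(-1)\Big(1-\frac\lambda{2xP(0)^2}\Big)+o(\lambda^{2/3}),$$

$$|s(i)|^2=1-\frac{\lambda(1-x^2)}{|P(i)|^2}+o(\lambda^{5/3}).\tag{5.1}$$

We compute $J_0$ with error $o(\lambda^{1/3})$. The symbol $\chi$ denotes any quantity which is $O(A)$ and does not depend on $X$. Since $A\lambda^{2/3}=o(\lambda^{1/3})$, we may replace $s$ by $B$ in terms of size $O(A)$.

As $\kappa T\asymp1/\lambda$, only exponentially small errors are made by treating $\mathcal N(d)$ as a subspace of $L^2(0,\infty)$, treating $\mathcal N(c)$ as a subspace of $L^2(-\infty,T)$, and regarding the two as orthogonal. Let $\nu/2>0$ be the squared distance of $e^{-t}$ from $\mathcal N(d)$ in $L^2(0,\infty)$. Then

$$\operatorname{dist}(r,\mathcal N(d))^2=\tfrac12T|s(i)|^2+\tfrac12\nu A^2s(-1)^2+\chi+o(\lambda^{1/3}).$$

The space $\mathcal N(c)$ is the orthogonal sum of $\mathcal N(c_1)$ and the span of a unit vector $\varphi$ with

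$$\int_{-\infty}^Te^{-z(T-t)}\varphi(t)\,dt=\frac{\sqrt{2\kappa}}{z+\kappa}\,\frac{c_1(z)}{c_1^*(z)}.$$

The projection of $r$ onto $\mathcal N(c_1)$ has squared norm $\chi+o(\lambda^{1/3})$. Setting $z=i$, and using $s(i)c_1(i)/c_1^*(i)\to\pm1$, gives $\langle r,\varphi\rangle^2=2x+o(\lambda^{1/3})$. Substitution of (5.1) now yields

$$2\tau(J_0-T/2)=\psi_0(q)+\tau\chi+\lambda^{2/3}\psi_1(q,X)+o(\lambda^{2/3}),\tag{5.2}$$

where $\tau\chi\to0$ and

$$\psi_0=-\frac1{|P(i)|^2}+\nu A_0^2B(-1)^2,\qquad\psi_1=\frac{X^2}{|P(i)|^2}-4KX-\frac{\nu A_0^2B(-1)^2}{P(0)^2X}.$$

Put $k=q_1/(1+q_0)$. Choose $A_0$ so that $\psi_0$ is a positive multiple of

$$-\frac1{(q_0-1)^2+q_1^2}+\frac{343}{54}\Big(\frac{1-k}{1+k}\Big)^2.$$

On each line $k=\text{const}$, the first term has its unique minimum $-(1+k^2)/(4k^2)$ at $(q_0,q_1)=(1-k^2,2k)/(1+k^2)$. The resulting function of $k$ has derivative

$$\frac1{2k^3}-\frac{686}{27}\,\frac{1-k}{(1+k)^3}.$$

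This vanishes at $k=3/4$ and has positive derivative there. So $\psi_0$ has a strict local minimum at $q^\circ$. We take the neighbourhood of $q^\circ$ small enough for this to be the only minimiser.

Put $X_0=K|q^\circ(i)d(i)|^2$, and let $X$ range over $[X_0,3X_0]$. Up to an error $O(1/K)$, the function $\psi_1(q^\circ,\cdot)$ equals $-3KX_0$ at both endpoints and $-4KX_0$ at the midpoint. Fix $K$ so large that the midpoint gives the smallest of these three values.

By (5.2), the minimisers of $J_0$ on our compact set have $q\to q^\circ$. Comparison with $X=2X_0$ at the same $q$ then shows that, for large $T$, all of them are interior points. They have $a(i)\ne0$, so $a(D)y_0\ne0$. This proves the theorem for $p=3$.

For $p>3$, fix such a $T$ and take

$$y=y_0+Ny_1,\qquad y_1=t^{p-4}e^{-2t},\qquad a=(z-x)qd+b/N,\qquad\deg b<p-3.$$

Then $(q,X,b)$ are local coordinates for $a$, and $s(D)(Ny_1)=(b/c)(D)y_1$. The map $b\mapsto(b/c)(D)y_1$ is an isomorphism onto $\mathcal N(d)$. As $N\to\infty$, (2.8) shows that $J$ converges locally uniformly to a function which is quadratic and strictly convex in $b$, and whose minimum over $b$ is $J_0$. Let $b$ range over a sufficiently large ball. All minimisers of the limit are then interior, and so are those of $J$ when $N$ is large. They again have $a(i)\ne0$, and their zeros have modulus less than $3$. ∎

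REMARK 5.1. Without forcing, false minima occur already for $p=2$, on arbitrarily long records. Take $y=\sin t$, $T\in2\pi\mathbb N$ and $a=(z+x_1)(z-x_2)$, with $x_1,x_2>0$. As $T\to\infty$ the least squares criterion is, locally uniformly,

$$\frac T2-\frac{2x_1}{(1+x_1^2)^2}-\frac{2x_2}{(1+x_2^2)^2}+o(1).$$

It has a local minimum near $x_1=x_2=1/\sqrt3$.

We return finally to the sampled problem (1.1). Let $y_i=\eta(t_i)+\varepsilon_i$, with independent $N(0,\sigma^2)$ errors. The stochastic model corresponding to (1.1) forces the equation with white noise of intensity $\sigma^2\lambda\delta$. Thus the scale parameter of [11] is our $\lambda\delta$. As in [17], we treat the initial state as an unknown constant, and maximise the likelihood over it and over $\sigma^2$. Maximising the resulting function of $a$ is equivalent to minimising

$$\mathcal L_n(a)=J_n(a)\,\det(I+\lambda\delta V_a)^{1/n}.$$

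Here $V_a$ is the covariance matrix at the $t_i$ of the solution of $a(D)f=u$, with unit white noise $u$ and zero initial state.

**THEOREM 5.2.** *Let $\rho=1$, and fix $T$, $R$ and $\lambda$ satisfying (4.1). Let $\eta_0$ satisfy $\alpha(D)\eta_0=0$ and no equation of lower order, where the zeros of $\alpha$ have $\operatorname{Re}z\le0$ and $|z|<R$. There is an $\epsilon>0$ such that the following holds for each $\eta\in C^1[0,T]$ with $\|\eta-\eta_0\|<\epsilon$.*

*With probability tending to one as $n\to\infty$, each of $J_n$ and $\mathcal L_n$ has exactly one stationary point in $\mathcal K_R$, and this point is its minimiser over $\mathcal K_R$. If $\eta=\eta_0$, the point is $\alpha+O_P(n^{-1/2})$.*

*Proof.* Write $J(a;\eta)$ for (2.2) with $y=\eta$. By Theorem 4.1, $\alpha$ is the only stationary point of $J(\cdot;\eta_0)$ in the compact set $\mathcal K_R$. It is an interior point and the unique minimiser. By (2.4), $J(a;\eta_0)$ is comparable with the squared $H^{-p}$ norm of $(a-\alpha)(D)\eta_0$, and hence with $|a-\alpha|^2$. So the Hessian at $\alpha$ is positive definite.

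It follows that any function which, up to an additive constant, is sufficiently close to $J(\cdot;\eta_0)$ in $C^2$ has exactly one stationary point in $\mathcal K_R$. That point is its minimiser, and lies within a constant times the $C^2$ distance of $\alpha$.

On $H^p(0,T)$ define

$$Q_a(f,f)=\|f\|^2+\lambda^{-1}\|a(D)f\|^2,\qquad l(f)=\langle\eta,f\rangle.$$

The form $Q_a$ is polynomial in $a$, and is uniformly coercive on bounded sets of $a$. We have $J(a;\eta)=\|\eta\|^2-l(Q_a^{-1}l)$. Hence $J(\cdot;\eta)$ depends continuously in $C^2$ on $\eta\in L^2$.

The same formula gives $J_n$ when $\|\eta\|^2$, $\|f\|^2$ and $l(f)$ are replaced by $\delta\sum y_i^2$, $\delta\sum f(t_i)^2$ and $\delta\sum y_if(t_i)$. This changes $Q_a$ by a form of norm $O(\delta)$ which does not depend on $a$. It changes $l$ by a quadrature error of norm $O(\delta)$, and by a random functional whose expected squared norm is $O(\delta)$. Thus, apart from an additive constant,

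$$J_n-J(\cdot;\eta)=O_P(n^{-1/2})\quad\text{in }C^2.$$

The determinant in $\mathcal L_n$ is at least one for real $a$, and it is entire in the coefficients of $a$. On a bounded set of complex coefficients the entries of $V_a$ are bounded independently of $n$. Expansion in principal minors and Hadamard's inequality then bound the determinant by $\sum_kC^kk^{k/2}/k!$, with $C$ independent of $n$. By Cauchy's estimates its logarithm is bounded in $C^2$. So $\mathcal L_n-J_n=O_P(1/n)$ in $C^2$, and the theorem follows. ∎

REMARK 5.2. Our results concern a single output, constant coefficients which are all free, and a prescribed $\lambda$. Theorem 4.1 says nothing about stationary points outside $\mathcal K_R$. We have not determined the best exponent for $p\le2$, or the finite record threshold for $\rho\ne1$. The estimator of [13], which is the one studied in [12], omits the penalty term from its outer criterion and is not covered here. At $\lambda=0$ both criteria reduce to the separable least squares problem of [7].
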